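# Lifted Convex Losses: The Price of a High Breakdown Point in Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex losses are widely held to be incompatible with a high breakdown point. However, the relaxation used in relaxed clipping amounts to minimizing a fixed convex loss in a larger set of variables, which raises the question of how much robustness such lifting can buy. We answer this for linear regression with $m$ Gaussian features. For every $\epsilon<1/2$, a single convex loss in $O(m^{10})$ variables withstands an $\epsilon$ fraction of arbitrary outliers, and the exponent 10 is optimal once $\epsilon>0.481$. More generally, the best breakdown point attainable with $m^\alpha$ variables converges to a staircase. It jumps at $\alpha=2,4,6,8,10$, and its heights are $0$, $0.262$, $0.359$, $0.431$, $0.481$ and $1/2$.

## 1 Introduction

The breakdown point of an estimator is the fraction of corrupted data it can withstand. In regression, non-convex criteria such as least median of squares reach the optimal value $1/2$ [19]. A convex function of the residual is defeated by a single leverage point [13], and further obstructions for such losses appear in [3, 4]. Down-weighting leverage points, as GM-estimators do, gives a breakdown point that vanishes as the dimension grows [13, 14].

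Yu, Yang, Xu, White and Schuurmans [22] attacked this dilemma with a semidefinite relaxation of the clipped loss, later extended in [21]. They observe that their method does not minimize a fixed convex loss of the predictor. Its relaxation does, however, minimize a fixed convex loss of the predictor *and an auxiliary matrix* (Proposition 1). This suggests asking what breakdown point a sum of convex per-example losses can reach when auxiliary variables are allowed, and how many variables it takes.

Modern robust algorithms do not settle the question. Covariate filtering followed by convex regression withstands a small constant fraction of outliers, but uses a separate iterative filter [16]. Sum-of-squares methods handle large fractions, but couple variables attached to the individual examples [12, 17]. The dimension of convex surrogates has been studied for calibration and property elicitation [9, 18], where the target is a prescribed statistic.

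In this paper we determine the answer up to logarithmic factors in the number of variables. Every breakdown point below $1/2$ is attained by one convex loss, with error proportional to the noise level and independent of the dimension. The number of variables required rises from $m^2$ to $m^{10}$ through four explicit thresholds.

Our notion of robustness is the population-level one of maximum bias theory [14]. Outliers may affect features and responses alike, and neither they nor the true predictor are bounded in advance. The resource we count is the number of variables. We make no claim about conditioning or running time.

## 2 Background

Let $P_{\theta,\sigma}$ be the law of $z=(x,y)$, where $x\sim N(0,I_m)$ and $y=x^\top\theta+\sigma\zeta$ for an independent $\zeta\sim N(0,1)$. Two distributions are *within $\epsilon$* if their total variation distance is at most $\epsilon$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor.

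**Lifted Convex Losses:** A *lifted convex loss of size $D$* consists of

- a closed convex set $W\subseteq\mathbb R^D$ with nonempty interior;
- a measurable function $f(z,w)$ that, for each $z$, is convex, lower semicontinuous and bounded on bounded sets in $w\in W$;
- an arbitrary link $\psi:W\to\mathbb R^m$.

Training on $P$ minimizes the risk $\mathbb E_Pf(z,w)$ and returns $\psi(w)$. A regularizer can be included in $f$. Call $P$ *admissible* if every $f(\cdot,w)$ is $P$-integrable.

The loss *tolerates* $\epsilon$ if there is a $C<\infty$ with the following property. For all $\theta$, all $\sigma>0$ and all admissible $P$ within $\epsilon$ of $P_{\theta,\sigma}$, the risk has a minimizer, and every minimizer satisfies
$$|\psi(w)-\theta|\le C\sigma. \tag{1}$$
The *breakdown point* is the supremum of the tolerated $\epsilon$, or $0$ if there are none.

**Relaxed Clipping:** The relaxation in [22] has a matrix variable indexed by the training examples. It nevertheless has an equivalent form of size $m(m+3)/2$. Related conic formulations for the squared loss appear in [10].

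**Proposition 1** *For a finite convex loss $\ell\ge0$ and regularization constant $\gamma$, the relaxation [22, Eq. (13)] has the value*
$$\min_{\Sigma\succeq\theta\theta^\top}\ \frac\gamma2\operatorname{tr}\Sigma+\sum_{i=1}^nf_0(z_i;\theta,\Sigma),$$
*where $f_0$ is the jointly convex function*
$$f_0=\inf_{0\le\rho\le1,\ p}\Big\{\rho\,\ell(y,p/\rho)+1-\rho\ :\ \frac{p^2}{\rho}+\frac{(x^\top\theta-p)^2}{1-\rho}\le x^\top\Sigma x\Big\}.$$

Here $0/0=0$. All proofs are given in the supplement.

## 3 Breakdown Thresholds

Let $H_0,H_1,\dots$ be the Hermite polynomials, orthonormal for $N(0,1)$. Put $K_k=\sum_{j=0}^kH_j^2$ and define
$$\epsilon_k=1-\max\big\{\mathbb E\,\omega(\zeta)\ :\ 0\le\omega\le1,\ \ \mathbb E\,\omega(\zeta)K_k(\zeta)\le1\big\}. \tag{2}$$

To interpret (2), recall that a distribution with the Gaussian moments up to degree $2k$ can put mass at most $1/K_k(t)$ at a point $t$ [1]. For noiseless data with $|\theta|=1$, the response $y$ pins $x^\top\theta$ to a point. Hiding one unit of clean mass at $y$ from these moments therefore takes total mass $K_k(y)$. Thus $1-\epsilon_k$ is the largest amount of clean mass that can be hidden.

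Clearly $\epsilon_0=0$, and $\epsilon_k$ is nondecreasing. For $1\le k\le5$ the function $K_k(t)$ increases with $|t|$, so the optimal $\omega$ is the indicator of an interval $[-a,a]$. Table 1 gives the values.

| $k$ | $K_k(t)$, with $s=t^2$ | $a$ | $\epsilon_k$ |
|---|---|---|---|
| 1 | $1+s$ | 1.123 | 0.262 |
| 2 | $(3+s^2)/2$ | 0.917 | 0.359 |
| 3 | $(9+9s-3s^2+s^3)/6$ | 0.788 | 0.431 |
| 4 | $(45+30s^2-8s^3+s^4)/24$ | 0.705 | 0.481 |
| 5 | $(225+225s-150s^2+90s^3-15s^4+s^5)/120$ | 0.642 | 0.521 |

Table 1: The thresholds (2), rounded to three decimals.

**Theorem 1** *Let $k\ge1$ and $\epsilon<\min(\epsilon_k,1/2)$. There is a $C=C(k,\epsilon)$ such that, for every $m$, some lifted convex loss of size at most $Cm^{2k}$ tolerates $\epsilon$, with constant $C$ in (1). The guarantee includes $\sigma=0$. The link is a coordinate projection, and the set of estimates is equivariant under $y\mapsto cy+x^\top b$ for $c>0$.*

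**Theorem 2** *Let $k\ge0$ and $\epsilon>\epsilon_k$. There is a $c=c(k,\epsilon)>0$ such that, for all large $m$, every lifted convex loss that tolerates $\epsilon$ has size greater than $c\,(m/\log m)^{2k+2}$.*

Theorem 2 allows any link, and allows the constant in (1) to depend on $m$.

**Corollary 1** *If $2k<\alpha<2k+2$, then the supremum of the breakdown points of lifted convex losses of size at most $m^\alpha$ tends to $\min(\epsilon_k,1/2)$ as $m\to\infty$.*

In particular, lifts of size $O(m^2)$, the order used by relaxed clipping, can approach breakdown point $\epsilon_1\approx0.262$. Improving on this by any fixed amount takes nearly $m^4$ variables.

## 4 A Convex Loss with High Breakdown Point

The construction for Theorem 1 has three parts. We first estimate $\theta$ at a known scale by a sequence of convex problems. We then merge the sequence into one convex loss, and finally remove the need to know the scale.

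**Local Estimation:** Consider examples $z=(x,t)$ with $|x|\le R$. A *chain* consists of closed balls $B_1,\dots,B_L$ centered at the origin and continuous losses $\ell_i(z;v_1,\dots,v_i)$. Each $\ell_i$ is convex in $v_i\in B_i$, and does not depend on $z$ when $|t|$ exceeds some fixed bound. The size of the chain is the dimension of $B=\prod_iB_i$. A point $v\in B$ is an *$\eta$-solution* for $P$ if each $v_i$ minimizes $\mathbb E_P\ell_i(z;v_1,\dots,v_{i-1},\cdot)$ over $B_i$ to within $\eta$.

**Lemma 1** *Let $k\ge1$, $\epsilon<\min(\epsilon_k,1/2)$ and $0<\beta\le1$. There are $\sigma_0>0$ and $C$, depending only on $k,\epsilon,\beta$, such that the following holds. For all $m$ and $R$ there are an $\eta>0$ and a chain of size at most $Cm^{2k}$, with $B_L$ the unit ball of $\mathbb R^m$. Whenever $P$ is within $\epsilon$ of $P_{\Delta,\sigma}$ with $|\Delta|\le1$ and $0\le\sigma\le\sigma_0$, every $\eta$-solution satisfies $|v_L-\Delta|\le\beta$.*

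The chain grows a subspace of bounded dimension until it nearly contains $\Delta$. Growing subspaces from conditional moments is an idea from multi-index learning [2, 5], and filtering Hermite moments goes back to [8]. The additional demands here are the sharp threshold, the budget of $O(m^{2k})$ variables, and continuity of every choice.

**Merging a Chain:** Rapidly decreasing weights, as in lexicographic optimization, turn a chain into one convex loss.

**Lemma 2** *For every chain and $\eta>0$ there are an $\eta'>0$ and a continuous function $\Phi(x;t,v)$, jointly convex in $(t,v)\in\mathbb R\times B$, such that for every $P$, every $\eta'$-minimizer of $\mathbb E_P\Phi$ over $B$ is an $\eta$-solution. Moreover, $s\,\Phi(x;r/s,V/s)$ is Lipschitz in $(r,s,V)$ on $\{s>0,\ V\in sB\}$, uniformly in $|x|\le R$.*

**Removing the Scale:** Lemma 1 improves an estimate by only a constant factor. Since $|\theta|/\sigma$ is unbounded, no fixed number of repetitions would suffice. We therefore alternate it with a regression step that has a low breakdown point but can skip arbitrarily many scales.

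Replace every example with $|x|>R$ by $(0,0)$. Level $j=1,\dots,J$ has variables $\theta_j\in\mathbb R^m$, $s_j\ge0$ and $V_j\in s_jB$. For $j\ge2$ it also has $a_j\ge0$ and an $m\times m$ matrix $A_j\succeq0$. Let $V_{j,L}$ be the last block of $V_j$, and put
$$\theta_j^+=\theta_j+V_{j,L},\qquad r_j=y-x^\top\theta_j,\qquad r_j^+=y-x^\top\theta_j^+,\qquad p_j=a_j-x^\top A_jx.$$
Define $F_1=|r_1|$ and
$$F_j=\max\big\{2bs_{j-1}+(p_j+|r_j|)_+,\ \ 2|r_{j-1}^+|+(p_j)_+\big\}+2\operatorname{tr}A_j-a_j/2\quad(j\ge2), \tag{3}$$
$$S_j=\max\{\Lambda|r_j|,s_j\}-s_j/2,\qquad T_j=s_j\,\Phi(x;r_j/s_j,V_j/s_j), \tag{4}$$
with $T_j$ extended to $s_j=0$ by continuity. The constants $R,J,b,\Lambda$ are fixed in the supplement.

Each term is convex and Lipschitz in all the variables. The loss is a sum of $F_1,S_1,T_1,F_2,\dots,T_J$ with rapidly decreasing positive weights, and the link returns $\theta_J$.

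The term $S_j$ makes $s_j$ a concomitant scale [11], and $T_j$ refines $\theta_j$ at that scale. The term $F_j$ is a Lagrangian form of least absolute deviations with covariate filtering [16], in which examples far from the previous refined fit are switched off. Each level either reaches the noise level or discards a fixed fraction of the data, so a bounded number of levels is enough.

## 5 Bounding the Size of a Robust Loss

At a minimizer of a convex risk, optimality is certified by the $D$ coordinates of an average subgradient. Any distribution with the same average shares that minimizer. This observation underlies the lower bounds in [9, 18]. Theorem 2 follows because too few averages cannot distinguish $\theta$ from $-\theta$.

**Lemma 3** *Let $\epsilon>\epsilon_k$. There are $c,\eta>0$ such that, for all large $m$, some distribution $P_0$ has the following properties. Let $P_0(\Omega)\ge1-\eta$, and let $P_\Omega$ be $P_0$ conditioned on $\Omega$.*

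*(i) $P_\Omega$ is within $\epsilon$ of $P_{0,1}$.*

*(ii) Let $g:\Omega\to\mathbb R^D$ be $P_\Omega$-integrable, with $D\le c(m/\log m)^{2k+2}$, and let $0<\sigma<1$. Then there are a $\theta$ with $|\theta|^2=1-\sigma^2$ and distributions $P^\pm$ on $\Omega$, within $\epsilon$ of $P_{\pm\theta,\sigma}$, such that $\mathbb E_{P^+}g=\mathbb E_{P^-}g=\mathbb E_{P_\Omega}g$.*

The proof starts from the hidden-direction distributions used for statistical query lower bounds [6, 7]. Those arguments match bounded queries approximately. Here the queries are unbounded and must be matched exactly, since a loss may be arbitrarily ill-conditioned.

## 6 Conclusion

A fixed convex loss can have a breakdown point arbitrarily close to $1/2$. At Gaussian designs, tolerating a fraction $\epsilon_{k-1}<\epsilon<\min(\epsilon_k,1/2)$ takes $m^{2k}$ variables, up to logarithmic factors.

The construction uses compactness, and its constants grow as $\epsilon$ approaches the upper end of each range. We have not shown that a single loss has breakdown point exactly $1/2$. It also remains open whether well-conditioned losses attain the same thresholds, and whether the logarithms in Theorem 2 can be removed.

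---

# Supplementary Material: Proof Details

Auxiliary notation is local to each proof.

### Proof of Proposition 1

In [22, Eq. (13)], write $(n+1)M$ as the Gram matrix of unit vectors $v_0,\dots,v_n$, in a space of arbitrary finite dimension. Put $u_i=(v_0+v_i)/2$ and $\rho_i=u_i^\top v_0=|u_i|^2$. The objective becomes
$$\sup_\alpha\ \sum_i\big(1-\rho_i-\rho_i\ell^*(y_i,\alpha_i)\big)-\frac1{2\gamma}\Big|\sum_i\alpha_ix_iu_i^\top\Big|^2.$$
By Fenchel duality this equals
$$\min_\Theta\ \frac\gamma2|\Theta|^2+\sum_i\big(\rho_i\ell(y_i,p_i/\rho_i)+1-\rho_i\big),\qquad p_i=x_i^\top\Theta u_i.$$
Set $\theta=\Theta v_0$ and $\Sigma=\Theta\Theta^\top$. These range over all pairs with $\Sigma\succeq\theta\theta^\top$.

Each $u_i$ has the form $\rho_iv_0+\sqrt{\rho_i(1-\rho_i)}\,e_i$, where $\rho_i\in[0,1]$ and the unit vector $e_i\perp v_0$ can be chosen separately for each $i$. With one spare dimension, the attainable $p_i$ are exactly those satisfying
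$$(p_i-\rho_ix_i^\top\theta)^2\le\rho_i(1-\rho_i)\,x_i^\top(\Sigma-\theta\theta^\top)x_i.$$
This rearranges to the stated constraint. Perspectives and partial minimization preserve convexity, so $f_0$ is convex. ∎

### Proof of Lemma 1

Call $P_{\Delta,\sigma}$ *the model*. We analyze exact solutions first and pass to $\eta$-solutions at the end.

**Constants.** Choose $\kappa>0$ with
$$(1-\kappa)^2(1-\epsilon-3\kappa)\ge(1+\kappa)(1-\epsilon_k),\qquad \epsilon+4\kappa<1/2.$$
Put $\lambda=2/\kappa$, $b_0=\kappa\beta/7$ and $d_0=\kappa b_0/3$. Let $\mathbf h=(H_0,\dots,H_k)$ and $\mathbf n=\mathbf h/|\mathbf h|$. The map $\mathbf n$ has limits at $\pm\infty$, so it is uniformly continuous. Choose $\sigma_0\le d_0$ so that, for $\sigma\le\sigma_0$ and $b\ge d_0$,
$$\Pr\Big(\sup_a|\mathbf n(a+\sigma\zeta/b)-\mathbf n(a)|\le\kappa/2\Big)\ge1-\kappa. \tag{5}$$

If $0\le\omega\le1$ and $\mathbb E\omega>1-\epsilon_k$, then $\mathbb E\omega K_k>1$, and $\omega/\mathbb E\omega K_k$ is feasible in (2). Hence
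$$\mathbb E\,\omega K_k\ge\mathbb E\,\omega/(1-\epsilon_k). \tag{6}$$

**Features.** The chain proceeds in rounds. A round receives a matrix $0\preceq M\preceq I$ of rank at most $r$, which is a continuous function of the earlier variables. The bound $r$ will not depend on $m$. Initially $M=0$. Write $U=\ker(I-M)$.

Let $\xi=(t,Mx)$ and $T=\sqrt{(r+2)/\kappa}$. Let $\chi\in[0,1]$ be a continuous function of $|\xi|$ that equals $1$ for $|\xi|\le T$ and $0$ for $|\xi|\ge2T$. Under the model, $\chi=1$ with probability at least $1-\kappa$.

By uniform polynomial approximation on $I_T=[-3T,3T]$, there is a degree $Q$, independent of $m$, for which the following exist:

- for each $b\in[d_0,1]$, a polynomial map $\boldsymbol\pi_b$ of degree at most $Q/2$, with $|\boldsymbol\pi_b(s)|\le1$ and $|\boldsymbol\pi_b(s)-\mathbf n(s/b)|\le\kappa/2$ on $I_T$;
- a polynomial $\pi_*:I_T\to[0,1]$ of degree at most $Q$, which is at least $1-\kappa$ for $|s|\le b_0$ and at most $\kappa$ for $|s|\ge2b_0$.

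Let $\mathbf H(x)\in\mathbb R^N$ list the orthonormal Hermite polynomials in $x$ of degree at most $2k$, so that $N\le(m+1)^{2k}$. Identify its degree $j$ part isometrically with a symmetric tensor $\mathbf H_j(x)$ satisfying $\langle\mathbf H_j(x),u^{\otimes j}\rangle=H_j(x^\top u)$ for unit $u$. Define
$$\Psi=\chi\cdot(1,\xi)^{\otimes Q},\qquad G=\Psi\otimes\mathbf H(x).$$

If $c\in U$ and $|c|\le1$, then $x^\top c=(Mx)^\top c$, and $t-x^\top c\in I_T$ wherever $\chi>0$. For every polynomial $\pi$ of degree at most $Q$ we can therefore write
$$\chi\,\pi(t-x^\top c)=\langle p,\Psi\rangle,\qquad |p|\le C_r\max_{I_T}|\pi|, \tag{7}$$
where $C_r\ge1$ is independent of $m$.

**Compression.** The vector $G$ lies in $(\mathbb R^2\oplus Y)^{\otimes Q}\otimes\mathbb R^N$ for $Y=\operatorname{range}M$. Let $\mathcal C$ be the union of these spaces over all $Y$ of dimension at most $r$. It is a symmetric cone, closed by compactness of the Grassmannian. It is also the image of a polynomial map on $\mathbb R^d$, where $d=rm+(r+2)^QN$.

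Consequently $\mathcal C-\mathcal C$ has measure zero whenever the ambient dimension exceeds $2d$, and the same is true of its linear images. As in Whitney's embedding argument, project repeatedly along a vector outside this set. This gives a linear map $\Gamma$ into $\mathbb R^{2d}$ that is injective on $\mathcal C$. By compactness, $|\Gamma p|\ge c_m|p|$ on $\mathcal C$ for some $c_m>0$. Two facts follow.

- The inverse of $\Gamma|_{\mathcal C}$ is continuous on a closed set, so it extends continuously to $\mathbb R^{2d}$ by Tietze's theorem.
- For fixed $M$, every function $\langle p,G\rangle$ equals $h_q:=\langle q,\Gamma G\rangle$ for some $q$ with $|q|\le|p|/c_m$.

**The two losses of a round.** Let $\phi(a)=\int_a^\infty\min\{1,(2-s)_+\}\,ds$. This function is convex, nonnegative and continuously differentiable, with $\phi(0)=3/2$. Let $\|h\|_*=\mathbb E_{x\sim N(0,I)}\sup_t|h(x,t)|$. The first loss is
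$$\phi(h_q(z))+\lambda\|h_q\|_*+c_m|q|/C_r,\qquad |q|\le2C_r/c_m.$$
Comparison with $q=0$ shows that a minimizer is interior and has $\|h_q\|_*\le\kappa$. Put $\rho=-\phi'(h_q)\in[0,1]$. By Markov's inequality, $\rho=1$ with model probability at least $1-\kappa$. First-order optimality gives, for every $p$,
$$|\mathbb E_P\,\rho\langle p,G\rangle|\le\lambda\|\langle p,G\rangle\|_*+|p|/C_r. \tag{8}$$

Since $\mathbf H$ is orthonormal, $\|\langle p,G\rangle\|_*\le|p|\sup|\Psi|$. Thus $\mathcal T=\mathbb E_P\,\rho G$ has norm at most a constant $C_r'$ independent of $m$. Applying (8) to $\chi\pi\langle a,\mathbf H\rangle$ for unit vectors $a$, and using (7), gives a bound that is also independent of $r$:
$$\big|\mathbb E_P\,\rho\chi\,\pi(t-x^\top c)\,\mathbf H(x)\big|\le(\lambda+1)\max_{I_T}|\pi|. \tag{9}$$

The second loss is $|v-\rho(z)\Gamma G(z)|^2$, on a ball containing all values of $\Gamma G$ with $|x|\le R$. Its minimizer is $\Gamma\mathcal T$. As $\mathcal T\in\mathcal C$, we recover $\mathcal T$ by a continuous function of $v$. Composing with a retraction, we may assume that this function has norm at most $C_r'$ everywhere.

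Both losses are continuous in all arguments and convex in their own variables. Neither depends on $z$ when $|t|\ge2T$.

**The next matrix.** Let $\mathcal T_j$ be the part of $\mathcal T$ belonging to $\mathbf H_j$. Let $\mathcal T_j[w]$ denote contraction of one of its $j$ Hermite indices with $w$. Define $A\succeq0$ by
$$w^\top Aw=\sum_{j=1}^{2k}|\mathcal T_j[w]|^2,$$
so that $\operatorname{tr}A\le C_r'^2$. For a small $\tau>0$, independent of $m$, obtain $M'$ by applying $s\mapsto\min\{1,(2s/\tau-1)_+\}$ to the eigenvalues of $A+M$. Then $M'$ is continuous in the variables and has rank at most $2(C_r'^2+r)/\tau$. With $U'=\ker(I-M')$,
$$w^\top(A+M)w\le\tau|w|^2\qquad\text{for all }w\perp U'. \tag{10}$$
In particular, every $c\in U$ with $|c|\le1$ is within $\sqrt\tau$ of $U'$.

**Progress.** Write $\Delta=c+bu$, where $c\in U$, $b=\operatorname{dist}(\Delta,U)$ and $u\perp U$ is a unit vector. Suppose $b\ge d_0$, and consider the nonnegative function
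$$h=\chi\,\big\langle\boldsymbol\pi_b(t-x^\top c),\mathbf h(x^\top u)\big\rangle^2.$$
Under the model, $(t-x^\top c)/b=x^\top u+\sigma\zeta/b$. By (5), with model probability at least $1-3\kappa$ we have $\chi=\rho=1$ and $|\boldsymbol\pi_b(t-x^\top c)-\mathbf n(x^\top u)|\le\kappa$. On this event $\rho h\ge(1-\kappa)^2K_k(x^\top u)$. The common part of $P$ and the model gives the event mass at least $1-\epsilon-3\kappa$. So (6) yields
$$\mathbb E_P\,\rho h\ge1+\kappa.$$

Now expand $h=\chi\sum_{j=0}^{2k}\pi_j(t-x^\top c)H_j(x^\top u)$. On $I_T$ we have $\pi_0=|\boldsymbol\pi_b|^2\le1$ and $|\pi_j|\le C_k$, a constant depending only on $k$. The tensors $\mathcal S_j=\mathbb E_P\,\rho\chi\pi_j\mathbf H_j$ therefore satisfy $\sum_{j\ge1}\langle\mathcal S_j,u^{\otimes j}\rangle\ge\kappa$.

Let $u'$ be the projection of $u$ onto $U'$. Bound $\mathcal S_j[u']$ by (9), and bound $\mathcal S_j[u-u']$ by (7) and (10). This gives
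$$\kappa\le\sum_{j=1}^{2k}|\mathcal S_j[u]|\le2kC_k\big((\lambda+1)|u'|+C_r\sqrt\tau\big).$$
For small $\tau$ it follows that $|u'|\ge c_0:=\kappa/(4kC_k(\lambda+1))$. This constant is the same in every round.

Require also $\sqrt\tau\le c_0^2d_0/4$. Then
$$\operatorname{dist}(\Delta,U')\le\sqrt\tau+b\sqrt{1-c_0^2}\le(1-c_0^2/4)\,b.$$
If instead $b<d_0$, then $\operatorname{dist}(\Delta,U')\le b+\sqrt\tau\le2d_0$. Thus $\operatorname{dist}(\Delta,U)\le2d_0$ after a number of rounds depending only on $k,\epsilon,\beta$. Each round uses $4d=O(m^{2k})$ variables.

**Decoding.** Run one more round. By (7), its solution determines the score
$$\mathbb E_P\,\rho\chi\,\pi_*(t-x^\top c)$$
of every $c\in U$ with $|c|\le1$. Under the model, $t-x^\top c\sim N(0,|\Delta-c|^2+\sigma^2)$.

If $c$ is the projection of $\Delta$, this variance is at most $5d_0^2\le\kappa b_0^2$. The score is then at least $(1-\kappa)(1-\epsilon-3\kappa)>1/2$. If $|c-\Delta|\ge\beta/4$, then $|t-x^\top c|\le2b_0$ has model probability at most $7b_0/\beta=\kappa$. The score is then at most $\epsilon+2\kappa<1/2$.

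Hence some $c$ scores above $1/2$, and every such $c$ is within $\beta/4$ of $\Delta$. Any two parameters $\Delta$ compatible with the same exact solution are therefore within $\beta/2$ of each other.

**Continuity.** Allow $t=\pm\infty$, which changes none of the arguments above. The triples $(P,\Delta,\sigma)$ satisfying the hypotheses then form a compact set, with the weak topology on $P$, because total variation is lower semicontinuous. The risks are jointly continuous in $(P,v)$. So the set $\mathcal E$ of compatible pairs $(v,\Delta)$, with $v$ an exact solution, is compact.

It follows that for some $r_0>0$, any two pairs in $\mathcal E$ with $|v-v'|\le r_0$ have $|\Delta-\Delta'|\le3\beta/4$. Cover the projection of $\mathcal E$ by finitely many balls of radius $r_0$ centered in it. Average the parameters attached to their centers by a partition of unity, tapering to zero outside the projection. This gives a continuous map $F$ into the unit ball with $|F(v)-\Delta|\le3\beta/4$ on $\mathcal E$. Append the last loss $|v_L-F(v)|^2$.

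Finally, a sequence of $1/n$-solutions with error above $\beta$ would have a subsequence converging to an exact solution with error at least $\beta$. This is impossible, so a suitable $\eta>0$ exists. ∎

### Proof of Lemma 2

In each $\ell_i$, shrink $v$ slightly toward the origin, mollify in $(t,v)$, and add a small multiple of $|v_i|^2$. This gives functions $\tilde\ell_i$ within $\eta/4$ of $\ell_i$. They have bounded derivatives up to order two in $(t,v)$ and are strongly convex in $v_i$, uniformly in $x$. They are constant in $t$ for $|t|\ge T$, for some $T$.

Put $\Phi_0=\sqrt{1+t^2}$ and $\Phi_i=\Phi_{i-1}+\delta_i\tilde\ell_i$. Suppose the Hessian of $\Phi_{i-1}$ in $(t,v_1,\dots,v_{i-1})$ is uniformly positive definite on $|t|\le T$. In the Hessian of $\Phi_i$, the old diagonal block changes by $O(\delta_i)$, the off-diagonal block is $O(\delta_i)$, and the new diagonal block is at least $c\delta_iI$. The Schur complement is therefore at least $(c\delta_i-O(\delta_i^2))I$, so the hypothesis is preserved for small $\delta_i$.

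For $|t|\ge T$ the Hessian splits into a positive $t$ entry and the same $v$ block as at $t=\pm T$. Hence $\Phi=\Phi_L$ is convex.

Choose the $\delta_i$ to decrease so fast that $\sum_{j>i}\delta_j\tilde\ell_j$ has oscillation at most $\delta_i\eta/4$, and put $\eta'=\delta_L\eta/4$. Changing only $v_i$ in an $\eta'$-minimizer shows that $v_i$ minimizes $\mathbb E_P\tilde\ell_i$ to within $\eta/2$. It thus minimizes $\mathbb E_P\ell_i$ to within $\eta$.

The partial derivatives of the perspective are $\partial_t\Phi$, $\nabla_v\Phi$ and $\Phi-t\partial_t\Phi-v^\top\nabla_v\Phi$. All three are uniformly bounded. ∎

### Proof of Theorem 1

Take $R$ to be a large constant times $\sqrt m$. Replacing examples with $|x|>R$ by $(0,0)$ increases the contamination level by at most $m/R^2$. After slightly enlarging $\epsilon$, we may assume that $P$ is supported on $|x|\le R$.

The loss depends on $y$ and the $\theta_j$ only through residuals, and it is positively homogeneous in $(y,w)$. This gives equivariance. At $w=0$ it is a positive multiple of $|y|$, so admissibility gives $\mathbb E_P|y|<\infty$.

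**Constants.** Put
$$\mu=\tfrac12-\epsilon,\quad \Lambda=2/\mu,\quad c_1=\mu^2/4,\quad C_1=4/c_1,\quad \eta_0=(c_1/8)^2,$$
$$\Lambda_1=\sqrt{2/\eta_0},\quad b=1/(16C_1\Lambda^2),\quad J=1+\lceil1/\eta_0\rceil.$$
Apply Lemma 1 with $\beta=b/\Lambda_1$, and then Lemma 2. The resulting loss has size $O(m^{2k})$.

Choose the weights so that the weighted sum of all terms after any given term has Lipschitz constant at most $\delta$ times the weight of that term. Here $\delta>0$ satisfies
$$\delta\le c_1/4,\qquad \delta(1+\operatorname{diam}B)<\min(\mu/2,\eta').$$

Write $P=P_{\rm in}+P_{\rm out}$, where $P_{\rm in}\le P_{\theta,\sigma}$ and $P_{\rm out}\ge0$ has mass at most $\epsilon$. If $0\le\rho\le1$ and $\mathbb E_P\rho\ge1/2$, then $\int\rho\,dP_{\rm in}\ge\mu$. Since $\Pr(|\zeta|\le\mu/2)\le\mu/2$, it follows that
$$\int\rho\,|x^\top\Delta|\,dP_{\rm in}\ge c_1|\Delta|\qquad\text{for all }\Delta. \tag{11}$$

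Let $e=y-x^\top\theta$ and $d_j=(|\theta_j-\theta|^2+\sigma^2)^{1/2}$. We derive three properties of a minimizer. In each case a violation allows a move that lowers the risk and leaves all earlier terms unchanged.

**The scale.** The right derivative of $\mathbb E_PS_j$ in $s_j$ is $P(\Lambda|r_j|\le s_j)-1/2$. Under the model, $r_j\sim N(0,d_j^2)$. The derivative is therefore at most $-\mu/2$ for $s_j<d_j$, and at least $\mu/2$ for $s_j>\Lambda^2d_j$.

Moving $s_j$ to the nearest point between these bounds, and rescaling $V_j$ with it, gains more than the later terms can lose. (If $s_j=0$, keep $V_j=0$.) Hence
$$d_j\le s_j\le\Lambda^2d_j. \tag{12}$$

**The refinement.** Suppose $s_j>0$. Changing $V_j$ changes the later terms by at most $\delta s_j\operatorname{diam}B$ times the weight of $T_j$. So $V_j/s_j$ is an $\eta'$-minimizer of the $\Phi$-risk of the examples $(x,r_j/s_j)$. Their law is within $\epsilon$ of $P_{(\theta-\theta_j)/s_j,\ \sigma/s_j}$, and $|\theta-\theta_j|/s_j\le1$ by (12).

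If $\sigma\le\sigma_0s_j$, Lemmas 1 and 2 give $|\theta_j^+-\theta|\le\beta s_j$. Otherwise $|\theta_j^+-\theta|\le2s_j\le2\sigma/\sigma_0$. With $\nu=2\Lambda_1\sigma/\sigma_0$ we obtain
$$\Lambda_1|\theta_j^+-\theta|\le bs_j+\nu. \tag{13}$$
If $s_j=0$, then $\theta_j^+=\theta$ by (12), so (13) holds in that case too.

**The regression.** Let $j\ge2$. We claim that for every $\tau\ge0$,
$$P(\tau<|e|<4bs_{j-1}+2\nu)\le\eta_0\quad\Longrightarrow\quad|\theta_j-\theta|\le C_1(\tau+3\sigma+2\nu). \tag{14}$$

Put $g=2(|r_{j-1}^+|-bs_{j-1})_+$. Considering the cases $g=0$ and $g>0$ in (3) shows that
$$F_j=2bs_{j-1}+g+\big(p_j+(|r_j|-g)_+\big)_++2\operatorname{tr}A_j-a_j/2.$$
The first two summands involve only earlier variables, so omit them. Write the outer positive part as a maximum over $\rho(z)\in[0,1]$. These functions form a weak-* compact set. By Sion's minimax theorem, minimizing the expectation over $(A_j,a_j)$ gives
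$$\Upsilon(\theta_j)=\max_{\rho\in\mathcal K}\mathbb E_P\,\rho\,(|r_j|-g)_+,\qquad\mathcal K=\{0\le\rho\le1:\ \mathbb E_P\rho\ge\tfrac12,\ \mathbb E_P\rho xx^\top\preceq2I\}.$$
The choice $\rho=dP_{\rm in}/dP$ bounds the expectation below by $\mu a_j+\operatorname{tr}A_j$. So the minimum is attained, and any minimizing pair satisfies
$$\mu a_j+\operatorname{tr}A_j\le\mathbb E_P|r_j|. \tag{15}$$

Later terms do not involve $(A_j,a_j)$. Put $\Delta=\theta_j-\theta$. Resetting $\theta_j$ to $\theta$ and reoptimizing $(A_j,a_j)$ cannot lower the risk, so $\Upsilon(\theta_j)-\Upsilon(\theta)\le\delta|\Delta|$. If $\rho\in\mathcal K$ attains $\Upsilon(\theta)$, it follows that
$$\mathbb E_P\,\rho h\le\delta|\Delta|,\qquad\text{where } h=(|e-x^\top\Delta|-g)_+-(|e|-g)_+. \tag{16}$$

Call an example *exceptional* if $\tau<|e|<4bs_{j-1}+2\nu$ or $|r_{j-1}^+-e|>bs_{j-1}+\nu$. By (13) and Chebyshev's inequality, the second event has $\rho P$-mass at most $2/\Lambda_1^2=\eta_0$. Under the hypothesis of (14), the exceptional set thus has $\rho P$-mass at most $2\eta_0$. By Cauchy–Schwarz, the integral of $\rho|x^\top\Delta|$ over it is at most $2\sqrt{\eta_0}|\Delta|$. On this set we use $h\ge-|x^\top\Delta|$.

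For the other examples,
$$2(|e|-2bs_{j-1}-\nu)\le g\le2(|e|+\nu).$$
Either $|e|\le\tau$, or $|e|\ge4bs_{j-1}+2\nu$ and hence $g\ge|e|$. In both cases $(|e|-g)_+\le\tau$. Therefore
$$h\ge-\tau\qquad\text{and}\qquad h\ge|x^\top\Delta|-3|e|-2\nu-\tau.$$
Use the first bound for $P_{\rm out}$ and the second for $P_{\rm in}$. With (11) this gives
$$\mathbb E_P\,\rho h\ge(c_1-4\sqrt{\eta_0})|\Delta|-3\sigma-2\nu-\tau.$$
Since $c_1-4\sqrt{\eta_0}=c_1/2$ and $\delta\le c_1/4$, comparison with (16) proves (14).

**Combining the levels.** By (14), $d_j\le C_1\tau+C_2\sigma$ whenever its hypothesis holds, with $C_2$ independent of $m$. Put $C_3=\max(2C_2,16C_1\Lambda_1/\sigma_0)$. By (12),
$$4bs_{j-1}+2\nu\le\frac{d_{j-1}+C_3\sigma}{4C_1}. \tag{17}$$

If $d_{j-1}\le C_3\sigma$, take $\tau=C_3\sigma/(2C_1)$. The event in (14) is then empty, so $d_j\le C_3\sigma$.

Suppose now that $d_J>C_3\sigma$. Then $d_j>C_3\sigma$ for every $j$. The choice $\tau=d_j/(2C_1)$ must violate the hypothesis of (14), since otherwise $d_j\le2C_2\sigma$. By (17),
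$$P\Big(\frac{d_j}{2C_1}<|e|<\frac{d_{j-1}}{2C_1}\Big)>\eta_0\qquad(j=2,\dots,J).$$
These are $J-1\ge1/\eta_0$ disjoint events, which is impossible. Hence $|\theta_J-\theta|\le C_3\sigma$.

**Existence of a minimizer.** By (11), $\mathbb E_PF_1\ge c_1|\theta_1-\theta|-\mathbb E_P|e|$. So resetting $\theta_1$ to $\theta$ lowers the risk unless $|\theta_1-\theta|\le C_1\mathbb E_P|e|$.

Starting from any point, apply this move and the moves above in the order of the terms, whenever they are needed. The risk never increases. The final point lies in a bounded set depending only on $P,\theta,\sigma$, by (12), (15), and (14) with $\tau=4bs_{j-1}+2\nu$. The risk is continuous and $W$ is closed, so the infimum is attained. ∎

### Proof of Lemma 3

We may assume $\epsilon<1$. Put $q=2k+2$ and $\eta=(\epsilon-\epsilon_k)/5$. Constants $C$ depend only on $k$ and $\epsilon$.

**Hiding the clean mass.** Truncate and slightly shrink an optimizer of (2). This gives a compactly supported $0\le\omega\le1$ with $\mathbb E\omega\ge1-\epsilon_k-\eta$ and $\kappa:=\mathbb E\omega K_k<1$. Let $\nu$ have density $\omega K_k/\kappa$ with respect to $N(0,1)$, and put $P_0=N(0,I_m)\otimes\nu$. This density is at least $\omega$, so $P_0$ is within $\epsilon_k+\eta$ of $P_{0,1}$. This proves (i).

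For $y$ in the support of $\nu$, consider the functional on polynomials
$$L_y(p)=\mathbb Ep(\zeta)-\kappa\,p(y)/K_k(y).$$
By Cauchy–Schwarz, $L_y(p^2)\ge(1-\kappa)\mathbb Ep(\zeta)^2$ when $\deg p\le k$. Gauss quadrature [1] therefore represents $L_y$, through degree $2k+1$, by a positive measure with $k+1$ atoms. This measure is the spectral measure of a Jacobi matrix that depends continuously on $y$, so its atoms are uniformly bounded. Add mass $\kappa/K_k(y)$ at $y$. The result is a probability measure $\mu_y$ with the Gaussian moments through degree $q-1$.

Put $\varrho=\sqrt{1-\sigma^2}$. For a unit vector $u$, define $Q_u$ as follows. Draw $y\sim\nu$ and $t\sim\mu_y$, set $x^\top u=\varrho t+\sigma\zeta$, and let $x$ be independently standard Gaussian on $u^\perp$. The added atom contributes exactly the measure $\omega(y)P_{\varrho u,\sigma}$. Thus $Q_u$ is within $\epsilon_k+\eta$ of $P_{\varrho u,\sigma}$. By Mehler's formula,
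$$\frac{dQ_u}{dP_0}=1+\sum_{j\ge q}\varrho^ja_j(y)H_j(x^\top u),\qquad a_j(y)=\int H_j\,d\mu_y. \tag{18}$$
Cramér's inequality $|H_j(t)|\le2e^{t^2/4}$ gives $|a_j|\le C$, uniformly in $j$.

**Truncating the queries.** Let $\mathcal V$ be the span of $1_\Omega$ and the coordinates of $g$, extended by zero outside $\Omega$. Delete a null set from $\Omega$ so that $\|h\|_1=\mathbb E_{P_0}|h|$ is a norm on $\mathcal V$. Its dimension satisfies $d\le D+1\le m^q$.

Take an Auerbach basis $h_1,\dots,h_d$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $F=\sum_i|h_i|$ has mean $d$, and $|h|\le F\|h\|_1$ for all $h\in\mathcal V$. Put
$$\Omega'=\Omega\cap\{F\le m^{q+1}\},\qquad h'=h1_{\Omega'}.$$
By Markov's inequality, $P_0(\Omega')\ge1-2\eta$ for large $m$.

**Choosing the direction.** We show that some unit vector $u$ satisfies
$$|\mathbb E_{Q_{\pm u}}h'-\mathbb E_{P_0}h'|\le\eta\|h\|_1\qquad\text{for all }h\in\mathcal V. \tag{19}$$
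Let $\mathbf H_j$ be as in the proof of Lemma 1, and put $\mathcal T_j(h)=\mathbb E_{P_0}h'a_j(y)\mathbf H_j(x)$. Let $\Pi_j$ be the orthogonal projection onto $\mathcal T_j(\mathcal V)$, which has dimension at most $d$. Put $t_j=\sup_{\|h\|_1\le1}|\mathcal T_j(h)|$. By (18) it suffices to prove, for $u$ uniform on the sphere, that
$$\sum_{j\ge q}t_j\,\mathbb E_u|\Pi_ju^{\otimes j}|\le\eta. \tag{20}$$

For $\|h\|_1\le1$, the function $x\mapsto\int h'a_j\,d\nu$ has $L^1$ norm at most $C$ and supremum at most $Cm^{q+1}$. Its $L^2$ norm gives $t_j\le Cm^{(q+1)/2}$. Gaussian hypercontractivity states that $\|\pi\|_p\le(p-1)^{j/2}\|\pi\|_2$ for polynomials $\pi$ of degree $j$ and $p\ge2$ [15]. Together with Hölder's inequality at $p=\log m$, it also gives $t_j\le C(\log m)^{j/2}$.

Next, $\mathbb E_u|\Pi_ju^{\otimes j}|^2$ is at most the sum of the $d$ largest eigenvalues of the second moment matrix of $u^{\otimes j}$. Its nonzero eigenvalues are those of the positive kernel $(u^\top u')^j$ on the sphere, which has trace one. Put $j_0=3q+3$.

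Suppose first that $q\le j\le j_0$. The spherical harmonics of degree $j$ form an eigenspace of dimension at least $m^j/C$. Their share of the trace is the reciprocal of the leading coefficient of the Gegenbauer polynomial normalized at $1$, namely
$$\prod_{i<j}\frac{m-2+i}{m-2+2i}\ge1-C/m.$$
Hence $\mathbb E_u|\Pi_ju^{\otimes j}|^2\le C(d/m^j+1/m)$. The term $j=q$ of (20) is thus at most $C\sqrt c+o(1)$, and the terms $q<j\le j_0$ are $o(1)$.

Suppose next that $j>j_0$. The squared eigenvalues sum to
$$e_j=\mathbb E(u^\top u')^{2j}=\prod_{i<j}\frac{2i+1}{2i+m}\le Cm^{-j_0}j^{-8}.$$
For the last bound, replace $m$ by $17$ in the factors with $i\ge j_0$ and telescope. By Cauchy–Schwarz, $\mathbb E_u|\Pi_ju^{\otimes j}|\le(de_j)^{1/4}$. These terms of (20) sum to at most
$$Cm^{(q+1)/2+q/4-j_0/4}=Cm^{-1/4}.$$
This proves (20) for small $c$ and large $m$.

**Exact matching.** Fix $u$ satisfying (19), and let $Q$ be $Q_u$ or $Q_{-u}$. Define on $\mathcal V$ the functional
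$$\mathcal L(h)=\mathbb E_{P_0}h-(1-\eta)\mathbb E_Qh'.$$
For $h\ge0$, (19) gives $\mathcal L(h)\ge\eta^2\|h\|_1$. So $\mathcal L$ lies in the interior of the dual of the cone of nonnegative functions in $\mathcal V$. That dual is the closure of the convex cone generated by evaluations at points of $\Omega$. A convex set in finite dimension contains the interior of its closure. Hence $\mathcal L$ is integration against a finitely supported measure $O\ge0$ on $\Omega$. Put
$$P'=\big((1-\eta)\,Q|_{\Omega'}+O\big)/P_0(\Omega).$$

This measure agrees with $P_\Omega$ on $\mathcal V$, so it is a probability measure with the required mean of $g$. Taking $h=1_\Omega$ in (19) gives $Q(\Omega')\ge1-3\eta$. Since $P'\ge(1-\eta)Q|_{\Omega'}$, it is within $4\eta$ of $Q$. It is therefore within $\epsilon_k+5\eta=\epsilon$ of $P_{\pm\varrho u,\sigma}$. Take $\theta=\varrho u$. ∎

### Proof of Theorem 2

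Take $P_0,c,\eta$ from Lemma 3, and suppose that a loss of size $D\le c(m/\log m)^{2k+2}$ tolerates $\epsilon$.

For each integer $n$, the envelope $\sup_{w\in W,\,|w|<n}|f(z,w)|$ is finite. It is measurable, because convexity and lower semicontinuity allow the supremum to be taken over a countable dense set of interior points. For each $n$, discard a set of $P_0$-mass at most $\eta2^{-n}$ outside which this envelope is bounded. Let $\Omega$ be what remains. Then $P_0(\Omega)\ge1-\eta$, and every distribution on $\Omega$ is admissible. By Lemma 3(i), the risk under $P_\Omega$ has a minimizer $w_0$.

We use the following interchange rule [20, Ch. 7]. If a measurable, lower semicontinuous convex integrand has a proper expectation whose domain has nonempty interior, then the subdifferential of the expectation is the integral of the subdifferentials plus the normal cone of the domain. Applied at $w_0$, after deleting a null set from $\Omega$, it gives an integrable $g:\Omega\to\mathbb R^D$ such that
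$$f(z,w)\ge f(z,w_0)+g(z)^\top(w-w_0),\qquad(\mathbb E_{P_\Omega}g)^\top(w-w_0)\ge0$$
for all $z\in\Omega$ and $w\in W$.

Consequently $w_0$ also minimizes the risk under both distributions $P^\pm$ of Lemma 3(ii). By (1), $|\psi(w_0)-\theta|\le C\sigma$ and $|\psi(w_0)+\theta|\le C\sigma$. Hence $\sqrt{1-\sigma^2}\le C\sigma$, which fails for small $\sigma$. ∎

### Proof of Corollary 1

Theorem 1 gives the lower bound on the limit, which is trivial for $k=0$. Theorem 2 gives the upper bound $\epsilon_k$.

It remains to see that no $\epsilon>1/2$ is tolerated. The mixture $(P_{\theta,1}+P_{-\theta,1})/2$ is within $1/2$ of both components. Conditioning on a set of nearly full mass, as in the preceding proof, makes it admissible and keeps it within $\epsilon$ of both. Then (1) fails for large $|\theta|$. ∎
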